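# A WEYL LAW FOR INFINITE-WIDTH RELU NETWORKS ON CURVED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The statistical size of an infinite-width ReLU$^k$ network depends on where the data lie, and for data on a curved manifold it has been known only through upper bounds. We determine it to leading order. Let the inputs have a smooth positive density on a closed real-analytic manifold of dimension $r\ge2$ that spans $\mathbb R^d$. Our main result is an asymptotic formula, constant included, for the localised Gaussian complexity of the variation ball. It gives the entropy numbers
$$e_m\asymp(\mathfrak C/m)^{\frac12+\frac{2k+1}{2r}}\sqrt{(d-r)\log m}$$
for large $m$, with implied constants depending only on $r$ and $k$. It gives the minimax regression rate to the same precision. The intrinsic dimension fixes the exponent. The codimension contributes a logarithm, which is absent for flat data and for curves. The rest of the geometry enters through one number $\mathfrak C$, the *margin capacity*, defined by an extremal problem for the mass near activation boundaries. We show that $\mathfrak C$ is also the supremum of the Weyl constants of the associated random-feature kernels.

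## 1 INTRODUCTION

Fix an integer $k\ge1$. For $\theta=(w,b)$ put $\ell_\theta(x)=w^\top x+b$ and $\phi_\theta=(\ell_\theta)_+^k$. The two-layer networks of arbitrary width whose outer weights have total mass at most $R$ form the variation ball
$$\mathcal F_R=\Big\{\int\phi_\theta\,d\mu(\theta):\|\mu\|_{\rm TV}\le R\Big\}.$$
The difficulty of learning this class is governed by its size in $L^2(P_X)$, where $P_X$ is the input law.

Anonymous (2027) asks how that size can be read off the geometry of $P_X$. That paper controls the mass of the slabs $\{|\ell_\theta|\le t\}$ by a stratified margin law. For several kinds of manifold data it recovers the bound $e_m\lesssim m^{-1/2-(2k+1)/(2d)}$ known for Lebesgue measure, and it leaves matching lower bounds open. We compute the actual asymptotics on manifolds. Two effects appear.

**First: the margin should be weighted by the slope.** A slab tangent to the data is heavy, but $\ell_\theta$ is nearly constant there along the manifold. Once mass is weighted by the squared tangential gradient, every slab has mass $O(t)$. Each neuron is then resolved to accuracy $h^{k+1/2}$ by a single space of dimension $O(h^{-r})$.

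**Second: curved data support more neurons than degrees of freedom.** At resolution $h$ there are about $h^{-d}$ distinguishable neurons. On a curved manifold of dimension at least two, their fine-scale parts are nearly uncorrelated. A network can spend its weight on the $h^{-r}$ neurons best aligned with its target. Against a Gaussian target this gains a factor $\sqrt{2\log(h^{-d}/h^{-r})}$ over a kernel method. We prove that this is exactly the gain.

**Contributions.**

1. **A Weyl law** (Theorem 3): the localised Gaussian complexity of $\mathcal F_1$ up to a factor $1+o(1)$.
2. **Sharp entropy** (Theorem 4), including the logarithm and the dependence on the data. The order holds on every closed smooth manifold of dimension at least two (Proposition 11).
3. **A duality between margins and kernels** (Proposition 9), which identifies the leading constant in two ways.
4. **Minimax rates** (Corollary 12), attained by norm-constrained least squares without knowledge of the manifold.

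## 2 SETUP, BACKGROUND, AND WHAT IS NEW

**Standing assumptions.** $M\subset\mathbb R^d$ is a closed (compact, boundaryless), connected, real-analytic submanifold of dimension $r\ge2$, contained in no hyperplane. Thus $r<d$. The input law is $P_X=p\,d{\rm vol}$ with $p$ smooth and positive. Parameters range over $\Theta=S^{d-1}\times[-b_0,b_0]$, where $b_0>\max_M|x|$. Gradients are taken along $M$, and $\|\cdot\|$ is the norm of $L^2=L^2(P_X)$. Put
$$s=k+\tfrac12,\qquad \beta=s+\tfrac r2,\qquad \kappa=\frac r{r+2k+1},\qquad q=\frac{\kappa}{1-\kappa}=\frac r{2k+1}.$$

**Entropy and localised complexity.** Let $N(t,U)$ be the least number of balls of radius $t$, centred in $U$, that cover $U$. Put $e_m(U)=\inf\{t:N(t,U)\le2^{m-1}\}$. Let $W$ be white noise on $L^2$, so that $\mathbb E\,W(f)W(g)=\langle f,g\rangle$, and write ${\rm gw}(U)=\mathbb E\sup_UW$. The localised Gaussian complexity is
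$$G(t)={\rm gw}\{f\in\mathcal F_1:\|f\|\le t\}.$$
Quantities of this type govern least squares over convex classes (Bartlett et al., 2005; Chatterjee, 2014). The symbols $\asymp_{r,k}$ and $\lesssim_{r,k}$ denote bounds that hold eventually, with constants depending only on $r$ and $k$. The point from which they hold may depend on the data.

**The flat theory.** The baseline is the following.

**Theorem 1** (Siegel & Xu, 2024). *For the uniform law on a ball of $\mathbb R^d$, $d\ge2$, one has $e_m(\mathcal F_1)\asymp m^{-1/2-s/d}$.*

| | Siegel & Xu (2024) | Anonymous (2027) | This paper |
|---|---|---|---|
| data | ball in $\mathbb R^d$ | stratified margin law | $r$-manifold in $\mathbb R^d$ |
| $e_m$ | $m^{-1/2-s/d}$ | at best $\lesssim m^{-1/2-s/d}$ | $m^{-1/2-s/r}\sqrt{\log m}$ |
| matching lower bound | yes | no | yes |
| leading constant of $G$ | no | no | yes |

Table 1: Results for ReLU$^k$ variation balls.

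### 2.1 Related work

**Variation spaces.** The relation between variation balls and random-feature kernel balls is developed by Bach (2017) and E et al. (2022). Parhi & Nowak (2023) give near-minimax rates on flat domains. Siegel (2023) proves the approximation rate $m^{-1/2-s/d}$ in the uniform norm, which gives the ambient entropy exponent, up to logarithms, for every bounded input law. Yang & Shi (2026) study how the boundary of a full-dimensional domain affects weighted variation classes.

**Intrinsic dimension.** Nakada & Imaizumi (2020) and Nagler & Langer (2026) obtain intrinsic rates for deep networks over smoothness and compositional classes. Here the class is defined by the network norm in the ambient space, and its size on the manifold is the unknown.

**Convex hulls of many vectors.** The factor $\sqrt{\log(N/m)}$ for $N$ vectors in dimension $m$ is classical as an upper bound (Carl & Pajor, 1988; Gluskin, 1988), and random vectors attain it. Our lower bound concerns a fixed geometric family. The closest argument we know is that of Bilyk et al. (2026), who settle the small ball problem for the Brownian sheet. They bound the second moment of an exponential average of a weakly correlated Gaussian field. We use a related second-moment estimate for a function-valued threshold average, and follow it up to the critical threshold.

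**Kernels and extremal problems.** Localised complexities of kernel balls are controlled by eigenvalues (Mendelson, 2002). Weyl's law for operators of negative order is due to Birman & Solomyak (1977). Proposition 9 is analogous to the duality between the modulus of a curve family and measures on curves (Ambrosio et al., 2015).

## 3 A WEYL LAW FOR THE VARIATION BALL

Let $Z$ be the bundle of unoriented unit tangent directions $(x,\pm\omega)$ of $M$. Let $dz$ be the image on $Z$ of $(2\pi)^{-r}d{\rm vol}(x)\,d\omega$, where $d\omega$ is surface measure on the unit sphere of $T_xM$. The regular part of an activation boundary is
$$S_\theta=\{x\in M:\ell_\theta(x)=0,\ \nabla\ell_\theta(x)\ne0\}.$$

**Definition 2** (Margin capacity). The *margin measure* of $\theta$ is the measure on $Z$ given by
$$m_\theta(g)=\frac{(k!)^2}{\pi}\int_{S_\theta}g\Big(x,\frac{\nabla\ell_\theta}{|\nabla\ell_\theta|}\Big)|\nabla\ell_\theta|^{2k}\,p\,d\mathcal H^{r-1}.$$
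The *margin capacity* of $P_X$ is
$$\mathfrak C=\frac1r\inf_g\Big(\sup_{\theta}m_\theta(g)\Big)^{\kappa}\Big(\int_Zg^{-q}\,dz\Big)^{1-\kappa},$$
where $g$ ranges over positive continuous functions on $Z$.

The function $g$ represents a choice of resolution, depending on position and direction. The first factor measures the worst error in resolving one neuron. The second counts the degrees of freedom used. Proposition 9 shows that $0<\mathfrak C<\infty$. Put
$$\Xi(t)=\mathfrak C\Big(\frac{d-r}{r}\cdot\frac{\log(1/t)}{t^2}\Big)^{\kappa}.$$

**Theorem 3** (Weyl law). *Under the standing assumptions,*
$$\lim_{t\downarrow0}\frac{G(t)^2}{t^2\,\Xi(t)}=\frac{4^\kappa\,\pi\kappa}{(1-\kappa)^{1-\kappa}\sin\pi\kappa}.$$

**Theorem 4** (Entropy). *Under the same assumptions, $\log N(t,\mathcal F_1)\asymp_{r,k}\Xi(t)$ as $t\downarrow0$. Hence, as $m\to\infty$,*
$$e_m(\mathcal F_R)\asymp_{r,k}R\,\Big(\frac{\mathfrak C}{m}\Big)^{\frac12+\frac{2k+1}{2r}}\sqrt{(d-r)\log m}.$$

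The proofs are in Appendices C and D. They work at the length scale $h$ defined by
$$t=K_hh^\beta,\qquad K_h=\sqrt{2(d-r)\log(1/h)}.\tag{1}$$
For the upper bound, large outer weights are recorded at negligible cost. The remaining weight is spread over at least about $h^{-r}$ of the $h^{-d}$ neurons, which limits its average alignment with the noise to $K_h$ standard deviations.

For the lower bound we begin with a kernel fit to the noise, whose outer weights form a Gaussian field on $\Theta$. We keep only the neurons at which this field exceeds almost $K_h$ standard deviations, and rescale. The total weight falls by a factor of order $K_h$, while the function is asymptotically unchanged off a subspace of negligible dimension.

*Remark 5 (Kernel interpretation).* The optimisation that gives the constant in Appendix C.3 is the one for an ellipsoid. In this sense $\mathcal F_1$ has the localised complexity of the hardest random-feature kernel ball, enlarged by the factor $K_h$.

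## 4 RELU FEATURES: READING THE CONSTANT OFF THE DATA

### 4.1 The weighted margin never degrades

**Proposition 6.** *Let $M$ be any closed smooth submanifold, with mean curvature vector $\mathbf H=\Delta_Mx$. For all $\theta\in S^{d-1}\times\mathbb R$ and $t>0$,*
$$\int_{\{|\ell_\theta|\le t\}}|\nabla\ell_\theta|^2\,d{\rm vol}\le t\int_M|\mathbf H|,\qquad\int_{S_\theta}|\nabla\ell_\theta|\,d\mathcal H^{r-1}\le\frac12\int_M|\mathbf H|.$$
*If $\psi\in C(TM)$ vanishes on the zero section, then $J_\psi(\theta)=\int_{S_\theta}\psi(x,\nabla\ell_\theta)|\nabla\ell_\theta|\,d\mathcal H^{r-1}$ is continuous in $\theta$.*

*Proof.* Let $v$ be $\ell_\theta$ clipped to $[-t,t]$. The first integral equals $\int\nabla v\cdot\nabla\ell_\theta=-\int v\,w^\top\mathbf H$, which proves the first bound.

If $\psi$ vanishes near the zero section, then $J_\psi$ is continuous by the implicit function theorem. If also $0\le\psi\le1$, the coarea formula gives $\int_{-t}^tJ_\psi(w,b-u)\,du\le t\int|\mathbf H|$. Divide by $2t$, let $t\downarrow0$, and then let $\psi\uparrow1$ off the zero section. This proves the second bound. That bound gives continuity for general $\psi$, by uniform approximation on $\{|\xi|\le1\}$. □

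In particular $\theta\mapsto m_\theta(g)$ is continuous for continuous $g$. Taking $g=1$ gives
$$\mathfrak C\le C_{r,k}\Big(\|p\|_\infty\int_M|\mathbf H|\Big)^\kappa{\rm vol}(M)^{1-\kappa},$$
a bound in which $d$ does not appear.

### 4.2 Generic boundaries and their kernels

**Definition 7.** A parameter $\theta$ is *good* if its hyperplane meets $M$, does so transversally, and has the following property: an affine function whose restriction to $S_\theta$ vanishes to infinite order at some point is a multiple of $\ell_\theta$. A probability measure $\nu$ on $\Theta$ is *admissible* if it has a smooth density with compact support in the good set.

**Proposition 8** (Distinct boundaries overlap little).

*(i) For any closed smooth $M$ with $r\ge2$, the good set is open. For each compact subset of it there are $C$ and $\gamma\in(0,1]$ such that, for $\theta,\theta'$ in that subset and $v>0$,*
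$$P_X(|\ell_\theta|\le v,\ |\ell_{\theta'}|\le v)\le Cv\,(v/\Delta)^\gamma,\qquad\Delta=\min_\pm|\theta\pm\theta'|.$$

*(ii) Under the standing assumptions, almost every $\theta$ whose hyperplane meets $M$ is good.*

Let $\Lambda_\nu=\int\phi_\theta\otimes\phi_\theta\,d\nu$ be the random-feature kernel operator on $L^2$.

**Proposition 9** (Margin–kernel duality).

*(i) Let $M$ be closed and smooth, and let $\nu$ be admissible. Then $\int m_\theta\,d\nu=\lambda_\nu\,dz$ for a smooth function $\lambda_\nu\ge0$, not identically zero. The operator $\Lambda_\nu$ is classical pseudodifferential of order $-2\beta$, with principal symbol $\lambda_\nu(x,\xi/|\xi|)\,|\xi|^{-2\beta}$.*

*(ii) Under the standing assumptions,*
$$\mathfrak C=\sup_{\nu\ {\rm admissible}}\ \frac1r\int_Z\lambda_\nu^\kappa\,dz\ \in(0,\infty).$$

Both propositions are proved in Appendix B. The quantity under the supremum is the Weyl constant of $\Lambda_\nu$, that is, the coefficient of $x^{-\kappa}$ in the number of eigenvalues above $x$.

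### 4.3 Where the logarithm occurs

**Example 10** (Spheres). Let $P_X$ be uniform on $S^r\subset\mathbb R^{r+1}$. Averaging $g$ over rotations increases neither factor in Definition 2, so $g=1$ is optimal. The mass $m_\theta(1)$ is largest at $b=0$. Hence
$$\mathfrak C=\frac1r\Big(\frac{(k!)^2|S^{r-1}|}{\pi|S^r|}\Big)^\kappa\Big(\frac{|S^r||S^{r-1}|}{(2\pi)^r}\Big)^{1-\kappa}.$$
For ReLU on $S^2$ this gives $\mathfrak C=(4\pi)^{-2/5}$ and $e_m\asymp m^{-5/4}\sqrt{\log m}$. The bound of Anonymous (2027) for these data is $m^{-1}$. For a flat disc the order is $m^{-5/4}$.

**Proposition 11.** *Let $P_X$ have a smooth positive density on any closed smooth $r$-dimensional submanifold of $\mathbb R^d$.*

*(i) If $r\ge2$, then $e_m(\mathcal F_1)\asymp m^{-1/2-s/r}\sqrt{\log m}$.*

*(ii) If $r=1$, then $e_m(\mathcal F_1)\lesssim m^{-1/2-s}$, with no logarithm.*

The constants here depend on the data. Part (ii) shows that the stratified exponent is also not attained on the circle, the motivating example of Anonymous (2027).

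## 5 LEARNING RATES AND SHARPNESS

Observe $y_i=f^\star(X_i)+\sigma\zeta_i$ for $i\le n$, where $f^\star\in\mathcal F_R$, the $X_i$ are i.i.d. from $P_X$, and the $\zeta_i$ are independent standard Gaussians. Define
$$\varepsilon_n^2=\Big(\frac{\sigma^2\mathfrak C}{n}\Big)^{\frac{r+2k+1}{2r+2k+1}}\big(R^2(d-r)\log n\big)^{\frac r{2r+2k+1}}.$$

**Corollary 12.** *Under the standing assumptions there are $c,C>0$, depending only on $r$ and $k$, with the following properties. Any least-squares estimator $\widehat f$ over $\mathcal F_R$ satisfies, for every $L\ge1$,*
$$\limsup_{n\to\infty}\sup_{f^\star\in\mathcal F_R}\mathbb P\big(\|\widehat f-f^\star\|\ge L\varepsilon_n\big)\le C/L.$$
*Conversely, with the infimum over all estimators, including those that know $P_X$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde f}\sup_{f^\star\in\mathcal F_R}\mathbb P\big(\|\widetilde f-f^\star\|\ge c\,\varepsilon_n\big)\ge\tfrac12.$$

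The proof is in Appendix E. For ReLU on such a surface the squared rate is $n^{-5/7}(\log n)^{2/7}$, and no estimator removes the logarithm.

## 6 DISCUSSION, LIMITATIONS, AND OPEN PROBLEMS

The leading constant is exact for $G$. For entropy and risk it is determined up to factors depending on $r$ and $k$. All limits are taken with the distribution fixed, and we do not estimate when the asymptotic regime begins. Analyticity is used only in Proposition 8(ii).

**Open problem 13.** Does $\log N(t,\mathcal F_1)/\Xi(t)$ converge, and does the limit depend only on $r$ and $k$?

**Open problem 14.** What replaces $\sqrt{(d-r)\log m}$ when $d$ grows with $m$?

## A TOOLS

In the appendices, unsubscripted constants may depend on everything held fixed as $h\downarrow0$.

### A.1 Gaussian facts

We use Gaussian concentration, the inequalities of Dudley and Sudakov, symmetrisation and contraction in their standard forms (Ledoux & Talagrand, 1991). For a bounded operator $T$, the process $W(T\phi_\theta)$ has a continuous version, and we take $W(T\int\phi_\theta\,d\mu)=\int W(T\phi_\theta)\,d\mu$.

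If $U$ lies in the ball of radius $t$ about zero, then $\sup_UW$ is sub-Gaussian about its mean with parameter $t$. So for a union $U=U_1\cup\dots\cup U_n$ in that ball,
$${\rm gw}(U)\le\max_i{\rm gw}(U_i)+t\sqrt{2\log n}.\tag{2}$$

### A.2 Two consequences of the weighted margin

First, in the Sobolev space $H^k(M)$,
$$\|\phi_\theta-\phi_{\theta'}\|_{H^k}\le C|\theta-\theta'|^{1/2}.\tag{3}$$
Indeed, in a chart all terms of $\partial^\alpha\phi_\theta$ with $|\alpha|\le k$ are uniformly Lipschitz in $\theta$, except $k!\,1_{\{\ell_\theta>0\}}(\partial\ell_\theta)^\alpha$ when $|\alpha|=k$. The indicators for $\theta$ and $\theta'$ differ only where $|\ell_\theta|\le C|\theta-\theta'|$, so Proposition 6 gives (3).

Second, for $0<u<1$ there is an orthogonal projection $\Pi$ with
$${\rm rank}\,\Pi\le Cu^{-r},\qquad\sup_\theta\|\Pi^\perp\phi_\theta\|\le Cu^s.\tag{4}$$
Split $M$ into $O(u^{-r})$ cells of diameter at most $u$. Project onto the functions that agree on each cell with an ambient polynomial of degree at most $k$. There is no error on a cell where $\ell_\theta$ keeps its sign. At each point of any other cell, $|\ell_\theta|\le Cu$ and $|\phi_\theta|\le Cu^k(|\nabla\ell_\theta|+u)$. Proposition 6 now gives (4).

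### A.3 Filters

Identify $T^*M$ with $TM$. Symbols $a(x,\xi)$ are real and even in $\xi$, and we abbreviate
$$\int a=\int_Z\int_0^\infty a(x,u\omega)\,u^{r-1}\,du\,dz.$$
Fix finitely many charts onto balls, a subordinate partition of unity $\chi_i$, and chart cutoffs $\chi_i'$ equal to one near ${\rm supp}\,\chi_i$. Put
$${\rm Op}_h(a)f=\sum_i\chi_i\,a(x,hD)(\chi_i'f),\qquad\text{so that }{\rm Op}_h(1)=I.$$
Let $\mathcal S$ be the smooth symbols that vanish near $\xi=0$ and are constant outside a compact set. Let $\mathcal S_c$ be those with compact support.

For $a\in\mathcal S$, the operator $a(x,hD)$ annihilates polynomials. It is a multiple of the identity plus an operator with kernel $h^{-r}\mathsf k(x,(x-y)/h)$, where $\mathsf k(x,\cdot)$ is uniformly Schwartz. We use the following standard consequences of the symbol calculus (Zworski, 2012, Chs. 4, 9 and 14). Write $A={\rm Op}_h(a)$.

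- **(F1)** If $a\in\mathcal S$, then $A$ is bounded on $L^2$ and on $L^\infty$ uniformly in $h$, and $\|Af\|\le Ch^k\|f\|_{H^k}$.
- **(F2)** If $a\in C_c^\infty(TM)$, then $h^r\|A\|_{\rm HS}^2\to\int a^2$.
- **(F3)** Let $a\in\mathcal S_c$, and let $\Lambda$ be classical of order $-2\beta$ with real principal symbol $\lambda$. Then $\|\Lambda A^*\|=O(h^{2\beta})$, and
$$h^{-2s}\,{\rm tr}(\Lambda A^*)\to\!\int\! a\lambda,\qquad h^{-2s}\,{\rm tr}(A\Lambda A^*)\to\!\int\! a^2\lambda,\qquad h^{r-4\beta}\|\Lambda A^*\|_{\rm HS}^2\to\!\int\! a^2\lambda^2.$$

**Lemma 15** (Boundary layer). *Let $a\in\mathcal S$ and $\widetilde a(x,\omega)=\int_0^\infty a(x,u\omega)^2u^{-2k-2}du$. For every $L$, uniformly in $\theta$ and $x$,*
$$|A\phi_\theta(x)|\le C_Lh^k\big(|\nabla\ell_\theta(x)|+h\big)\big(1+|\ell_\theta(x)|/h\big)^{-L}.\tag{5}$$
*Moreover $h^{-2s}\|A\phi_\theta\|^2\to m_\theta(\widetilde a)$ uniformly in $\theta$.*

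*Proof.* Write $\ell=\ell_\theta$. Since $\ell^k$ is smooth, $A(\ell^k)$ is smaller than every power of $h$. We may therefore replace $\phi_\theta$ by $\psi=\phi_\theta-1_{\{\ell(x)>0\}}\ell^k$, which vanishes at $x$. If $\psi(y)\ne0$, then zero lies between $\ell(x)$ and $\ell(y)$. Hence $|y-x|\ge c|\ell(x)|$ and
$$|\psi(y)|\le|\ell(y)-\ell(x)|^k\le C|y-x|^k\big(|\nabla\ell(x)|+|y-x|\big).$$
Integration against the Schwartz kernel gives (5).

Fix $V\ge1$. By (5), Proposition 6 and a dyadic decomposition, the region $|\ell|>Vh$ contributes $O(V^{-1}+h)$ to $h^{-2s}\|A\phi_\theta\|^2$.

Now let $|\ell(x)|\le Vh$. In each chart replace $\chi_i'\phi_\theta$ by the ridge function $y\mapsto(\ell(x)+d\ell_x(y-x))_+^k$. At $y=x+hz$ the error is $O_V(h^{k+1}(1+|z|)^{k+1})$. Taking the Fourier transform of the ridge gives
$$A\phi_\theta(x)=h^k\Phi\big(x,\nabla\ell(x),\ell(x)/h\big)+O_V(h^{k+1}),\qquad\Phi(x,\xi,v)=\frac{k!}{2\pi}\int_{\mathbb R}\frac{a(x,u\xi)\,e^{iuv}}{(iu)^{k+1}}\,du.$$
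The error term has norm $o(h^s)$.

Scaling and one integration by parts give $|\Phi|\le C|\xi|^k(1+|v|/|\xi|)^{-1}$. Thus $\psi_v=p\,\Phi(\cdot,\cdot,v)^2/|\xi|^2$ is at most $C(1+|v|)^{-2}$ on $|\xi|\le1$. For $v\ne0$ it extends continuously by zero to $\xi=0$. By the coarea formula,
$$\frac1h\int_{|\ell|\le Vh}\Phi(x,\nabla\ell,\ell/h)^2\,dP_X=\int_{-V}^VJ_{\psi_v}(w,b-hv)\,dv.$$
By Proposition 6 and dominated convergence, this tends to $\int_{-V}^VJ_{\psi_v}(\theta)\,dv$ uniformly in $\theta$. Extending the integral to $\mathbb R$ changes it by $O(1/V)$.

Finally, Plancherel's identity gives
$$\int_{\mathbb R}\Phi(x,\xi,v)^2\,dv=\frac{(k!)^2}{\pi}\,|\xi|^{2k+1}\,\widetilde a(x,\xi/|\xi|).$$
Hence $\int_{\mathbb R}J_{\psi_v}(\theta)\,dv=m_\theta(\widetilde a)$. Let $V\to\infty$. □

## B GEOMETRY: PROOFS

### B.1 Proof of Proposition 8

*(i)* Let $\theta_0$ be good. For nearby $\theta$, identify $S_\theta$ smoothly with $S_{\theta_0}$. Let $e\in\mathbb R^{d+1}$ be a unit vector orthogonal to $\theta_0$. At each point of $S_{\theta_0}$, some directional derivative of $\ell_e|_{S_{\theta_0}}$ in a chart, of some order $j\ge0$, is nonzero. This persists under small changes of $\theta$, $e$ and the point. By compactness, all parameters near $\theta_0$ are good.

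Recall that $|g^{(j)}|\ge c$ on an interval, with $j\ge1$, implies $|\{|g|\le v\}|\le C_j(v/c)^{1/j}$ (Carbery et al., 1999). Apply this along lines in finitely many of the neighbourhoods just found. It gives
$$\mathcal H^{r-1}\{x\in S_\theta:|\ell_e(x)|\le v\}\le Cv^\gamma,$$
uniformly for $\theta$ in the compact set and unit $e\perp\theta$.

Write $\theta'=c\theta+\Delta'e$ with such an $e$ and $\Delta'\ge0$. Since $|w|=|w'|=1$, we have $\big||c|-1\big|\le\Delta'$, and therefore $\Delta\le C\Delta'$. For small $v$, the normal flow identifies $\{|\ell_\theta|\le v\}$ with $S_\theta\times[-v,v]$. It has bounded Jacobian and moves points by $O(v)$. The probability in question is thus at most $Cv\,\mathcal H^{r-1}\{x\in S_\theta:\Delta'|\ell_e|\le Cv\}$, which proves the estimate. For $v$ bounded below the estimate is trivial.

*(ii)* Almost every hyperplane is transversal, by Sard's theorem. Fix a transversal parameter and a component of its section. On a small connected neighbourhood $U$ of that parameter, the component continues as $\Sigma_\theta=\{x(\theta,y)\}_y$ with $x$ analytic. Let $j$ be the largest number of affinely independent points in any $\Sigma_\theta$, $\theta\in U$. Suppose it is attained by $x_1,\dots,x_j\in\Sigma_{\theta_1}$. We claim that $j=d$.

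Suppose $j\le d-1$, and choose a two-dimensional subspace $E\subset T_{x_1}M$. By analyticity and connectedness, no open subset of $M$ lies in a hyperplane. We can therefore choose successively $x_i'\in M$ arbitrarily close to $x_i$, for $2\le i\le j$, so that the vectors $x_i'-x_1$ are linearly independent modulo $E$.

Some hyperplane $\theta$ close to $\theta_1$ passes through $x_1,x_2',\dots,x_j'$, and these points lie in $\Sigma_\theta$. By maximality their affine hull contains $\Sigma_\theta$. So the span of the $x_i'-x_1$ contains $T_{x_1}\Sigma_\theta$. The latter has codimension one in $T_{x_1}M$ and hence meets $E$ nontrivially. This is a contradiction.

Thus $j=d$. For suitable $y_1,\dots,y_d$, the Gram determinant of the vectors $x(\theta,y_i)-x(\theta,y_1)$, $i\ge2$, is a nonzero analytic function on $U$. So for almost every $\theta\in U$, the component $\Sigma_\theta$ spans its hyperplane. An affine function vanishing to infinite order at a point of $\Sigma_\theta$ vanishes on all of it, and is then a multiple of $\ell_\theta$. Each section has finitely many components, and countably many sets $U$ suffice. □

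### B.2 Proof of Proposition 9(i)

Write $\nu(w,b)$ for the density. In the kernel $\int\phi_\theta(x)\phi_\theta(y)\,d\nu$, fix $w$ and put $v=w^\top y+b$ and $e=w^\top(y-x)$. The integral over $b$ equals
$$\int_0^\infty(v-e)^kv^k\,\nu(w,v-w^\top y)\,dv-e_+^{2k+1}\int_0^1(u-1)^ku^k\,\nu(w,ue-w^\top y)\,du.$$
Both integrals are smooth in $(w,x,y)$. After integrating in $w$, the kernel is a smooth function plus
$$|y-x|^{2k+1}\,\Psi\Big(x,y,\frac{y-x}{|y-x|}\Big).$$
Here $\Psi$ is smooth; for its last argument this follows by rotating $w$.

In a chart of $M$, take polar coordinates $(\varrho,\omega)$ for the coordinate difference of $y$ and $x$. The displayed term is $\varrho^{2k+1}$ times a function smooth in $(x,\varrho,\omega)$ up to $\varrho=0$. It therefore has an expansion in homogeneous terms of degrees $2k+1,2k+2,\dots$. Such a kernel defines a classical pseudodifferential operator of order $-(r+2k+1)$ (Hsiao & Wendland, 2008, §7.1).

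The operator is real and self-adjoint, so its principal symbol $\lambda$ is real and even. Call its restriction to unit vectors $\lambda_\nu$. For $a\in\mathcal S_c$ we have ${\rm tr}(A\Lambda_\nu A^*)=\int\|A\phi_\theta\|^2d\nu$. By (F3) and Lemma 15,
$$\int_Z\widetilde a\,\lambda_\nu\,dz=\int a^2\lambda=\int m_\theta(\widetilde a)\,d\nu.\tag{6}$$
Every smooth positive function on $Z$ is of the form $\widetilde a$. Hence $\lambda_\nu\,dz=\int m_\theta\,d\nu$, which is a nonzero positive measure. □

### B.3 Proof of Proposition 9(ii)

Let $V=\sup_\nu\int\lambda_\nu^\kappa\,dz$. It is positive by part (i) and Proposition 8. Hölder's inequality gives
$$\int\lambda_\nu^\kappa\le\Big(\int\lambda_\nu g\Big)^\kappa\Big(\int g^{-q}\Big)^{1-\kappa},$$
and $\int\lambda_\nu g\le\sup_\theta m_\theta(g)$. So $V\le r\mathfrak C<\infty$. We prove the reverse inequality in three steps.

*A measurable optimiser.* Fix $\eta>0$. For measurable $g$ with $1/L\le g\le L$, put
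$$\mathcal L(\nu,g)=\int_Z\big[\kappa\lambda_\nu g+(1-\kappa)g^{-q}\big]\,dz.$$
Taking $g$ to be $\lambda_\nu^{\kappa-1}$ clipped to $[1/L,L]$ shows that
$$\inf_g\mathcal L(\nu,g)\le V+L^{-q}|Z|+L^{-1}\sup_\theta m_\theta(1).$$
Choose $L$ so that this is at most $V+\eta$.

The set of such $g$ is convex and weakly compact in $L^2(Z)$. The functional is convex and weakly lower semicontinuous in $g$, and continuous and affine in $\nu$. By the minimax theorem (Sion, 1958), one Borel function $g$ satisfies
$$\kappa B+(1-\kappa)\int g^{-q}\le V+\eta,\qquad B=\sup_\nu\int m_\theta(g)\,d\nu.$$
By Proposition 8(ii), $m_\theta(g)\le B$ for almost every $\theta$.

*From almost every $\theta$ to every $\theta$.* By the theorems of Lusin and Lebesgue, there is a compact set $E$ of Lebesgue points of $g$, with $g|_E$ continuous and $|Z\setminus E|\le\eta L^{-q}$. Let $g_0=g$ on $E$ and $g_0=1/L$ elsewhere. Then $g_0$ is upper semicontinuous, and $\int g_0^{-q}\le\int g^{-q}+\eta$.

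Consider the manifold $\mathcal I=\{(\theta,x):x\in S_\theta\}$. Its projection to $\Theta$ is a submersion. So is the map $\varpi(\theta,x)=(x,\pm\nabla\ell_\theta/|\nabla\ell_\theta|)$ to $Z$, as one sees by using $(x,w)$ as coordinates. In local product coordinates $(\theta,y)$, a countable partition of unity gives
$$m_\theta(g)=\sum_i\int g(\varpi(\theta,y))\,\psi_i(\theta,y)\,dy,$$
with smooth, compactly supported $\psi_i\ge0$ that do not depend on $g$.

At every $(\theta,y)$, the value of $(g_0\circ\varpi)\psi_i$ is at most the lower limit of the averages of $(g\circ\varpi)\psi_i$ over $B_\epsilon(\theta)\times B_\epsilon(y)$. Over $E$ this holds because submersions pull Lebesgue points back to Lebesgue points. Elsewhere it holds because $g\ge1/L$. Fatou's lemma and Fubini's theorem give, for every $\theta$ with $S_\theta\neq\emptyset$,
$$m_\theta(g_0)\le\liminf_{\epsilon\downarrow0}\frac1{|B_\epsilon(\theta)|}\int_{B_\epsilon(\theta)}m_{\theta'}(g)\,d\theta'\le B.$$

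*A continuous competitor.* Choose continuous $g_j\downarrow g_0$. The functions $\theta\mapsto m_\theta(g_j)$ are continuous and decrease to a limit at most $B$. By compactness, $\sup_\theta m_\theta(g_j)\le B+\eta$ for large $j$. The weighted arithmetic–geometric mean inequality now gives $r\mathfrak C\le V+2\eta$. □

## C PROOF OF THEOREM 3

Throughout, $t$ and $h$ are related by (1), so $t\,h^{-r/2}=K_hh^s$. Lemmas 16 and 17 hold for any closed smooth $M$ with $r\ge2$.

### C.1 The upper bound

**Lemma 16.** *If $\tau\in\mathcal S$ equals one outside a compact set, then*
$$\limsup_{h\downarrow0}\frac{G(t)}{K_hh^s}\le\Big(\int(1-\tau)^2\Big)^{1/2}+\sup_\theta m_\theta(\widetilde\tau)^{1/2}.$$

*Proof.* Let $T={\rm Op}_h(\tau)$ and $U=\{f\in\mathcal F_1:\|f\|\le t\}$. Then
$$G(t)\le t\|I-T\|_{\rm HS}+{\rm gw}(TU),$$
and (F2) handles the first term.

Put $\delta=h/\log(1/h)$ and $J=\lceil h^{-r}/\log^2(1/h)\rceil$. Partition $\Theta$ into $D\asymp\delta^{-d}$ cells of diameter at most $\delta$, with centres $\theta_i$. By (3), (F1) and Dudley's inequality,
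$$\Omega=\sup_{|\theta-\theta'|\le\delta}|W(T\phi_\theta-T\phi_{\theta'})|\quad\text{satisfies}\quad\mathbb E\,\Omega\le Ch^k\sqrt{\delta\log(1/\delta)}=O(h^s).$$

For each $f\in U$ fix a representing measure, and let $c_i$ be its signed mass on cell $i$. Round $c_i$ towards zero to a multiple $c_i'$ of $1/J$, and put $c_i''=c_i-c_i'$. Then $\sum|c_i''|\le1$ and $|c_i''|\le1/J$. Classify the elements of $U$ by the vector $c'$. There are at most $(2D+1)^J=\exp(o(h^{-r}))$ classes.

Let $W_i=W(T\phi_{\theta_i})$ and $v=\sup_\theta\|T\phi_\theta\|$. For any $u>0$,
$$W(Tf)\le\sum_ic_i'W_i+uv+\frac1J\sum_i(|W_i|-uv)_++\Omega.$$
On a fixed class the first term is a fixed centred variable. Also $\mathbb E(|W_i|-uv)_+\le ve^{-u^2/2}$. Take $u=\sqrt{2\log(D/J)}=(1+o(1))K_h$. Then the image under $T$ of each class has width at most $(1+o(1))K_hv+O(h^s)$.

By (2), taking the union of the classes adds $o(th^{-r/2})=o(K_hh^s)$. Lemma 15 gives the limit of $h^{-s}v$. □

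### C.2 The lower bound

**Lemma 17.** *Let $\nu$ be admissible, and let $\lambda$ be the principal symbol of $\Lambda=\Lambda_\nu$. Let $a\in\mathcal S_c$ be nonnegative and positive on $|\xi|=1$, with $\int a^2\lambda\le1$ and $\int a^2\lambda^2\le1$. Then*
$$\liminf_{h\downarrow0}\frac{G(t)}{K_hh^s}\ge\int a\lambda.$$
*This remains true if $\mathcal F_1$ is formed using only parameters in ${\rm supp}\,\nu$.*

*Proof.* All parameters below lie in ${\rm supp}\,\nu$. Fix $0<\eta<1/2$ and put $K=(1-\eta)K_h$. Define
$$v_\theta=h^{-s}\|A\phi_\theta\|,\qquad Y_\theta=\frac{W(A\phi_\theta)}{\|A\phi_\theta\|},\qquad\rho(\theta,\theta')=\mathbb E\,Y_\theta Y_{\theta'}.$$
By Lemma 15 and (6), $v_\theta$ is bounded above and away from zero, and $\int v_\theta^2\,d\nu\le1+o(1)$.

*Step 1: correlations.* By (F1) and (F3),
$$\iint\rho^2\,d\nu\,d\nu\le Ch^{-4s}\|A\Lambda A^*\|_{\rm HS}^2\le Ch^r.\tag{7}$$
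Put $\epsilon=\eta/(2d)$. Call a pair *near* if $\min_\pm|\theta\pm\theta'|\le h^{1-\epsilon}$, and *far* otherwise. The near pairs have $\nu\otimes\nu$-measure $O(h^{d-\eta/2})$.

For a far pair put $u=h^{1-\gamma\epsilon/4}$, with $\gamma$ from Proposition 8. By (5), the product $|A\phi_\theta\cdot A\phi_{\theta'}|$ is $O(h^{2k})$ on $\{|\ell_\theta|\le u,|\ell_{\theta'}|\le u\}$. Elsewhere it is smaller than every power of $h$. Proposition 8(i) gives
$$|\rho|\le Ch^{-1}u\,(u/h^{1-\epsilon})^\gamma\le Ch^{\gamma\epsilon/2}\qquad\text{for far pairs.}\tag{8}$$

*Step 2: thresholding.* Let $\varphi$ be the standard normal density and $Y\sim N(0,1)$. Put
$$F(y)=\frac{{\rm sgn}(y)\,1_{\{|y|>K\}}}{2\varphi(K)}.$$
For $K\ge2$,
$$\mathbb E\,YF(Y)=1,\qquad\mathbb E|F(Y)|\le\frac1K,\qquad\mathbb EF(Y)^2\le e^{K^2/2}\le h^{-(d-r)+\eta}.$$

Let ${\rm He}_j$ be the probabilists' Hermite polynomials. We have $\int_K^\infty{\rm He}_j\,\varphi={\rm He}_{j-1}(K)\varphi(K)$. With $D_\theta=F(Y_\theta)-Y_\theta$, Hermite expansion therefore gives
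$$\mathbb E\,D_\theta D_{\theta'}=\sum_{j\ge3\ {\rm odd}}\frac{{\rm He}_{j-1}(K)^2}{j!}\rho^j,\qquad{\rm Cov}\big(|F(Y_\theta)|,|F(Y_{\theta'})|\big)=\sum_{j\ge2\ {\rm even}}\frac{{\rm He}_{j-1}(K)^2}{j!}\rho^j.$$
The identity ${\rm He}_j(K)=\mathbb E(K+iY)^j$ gives $|{\rm He}_j(K)|\le(K+\sqrt j)^j$, so ${\rm He}_j(K)^2\le j!\,(4eK^2)^j$.

On far pairs $K^2|\rho|\to0$ uniformly. There the two series are $O(K^4|\rho|^3)$ and $O(K^2\rho^2)$. On near pairs both are at most $\mathbb EF(Y)^2$ in absolute value, so near pairs contribute $O(h^{r+\eta/2})$ to either double integral. By (7) and (8), for some $c\in(0,1)$,
$$\iint|\mathbb E\,D_\theta D_{\theta'}|\,d\nu\,d\nu\le Ch^{r+c},\qquad\iint\big|{\rm Cov}(|F(Y_\theta)|,|F(Y_{\theta'})|)\big|\,d\nu\,d\nu\le CK^2h^r.\tag{9}$$

*Step 3: a random network.* Define
$$f=K\int v_\theta F(Y_\theta)\,\phi_\theta\,d\nu,\qquad f_1=K\int v_\theta Y_\theta\,\phi_\theta\,d\nu=Kh^{-s}\Lambda A^*W.$$
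The total outer weight of $f$ is $B=K\int v_\theta|F(Y_\theta)|\,d\nu$. It has mean at most $1+o(1)$, and variance $O(K^4h^r)$ by (9).

By (F3) and Gaussian concentration,
$$\mathbb E\|f_1\|\le(1-\eta+o(1))\,t,\qquad{\rm Var}\,\|f_1\|=O(t^2h^r).$$
Take $\Pi$ from (4) with $u=h^{1-c/(4s)}$. Its rank is $o(h^{-r}/\log(1/h))$. By (9),
$$\mathbb E\|\Pi^\perp(f-f_1)\|^2\le CK^2h^{r+c}\,h^{2s-c/2}=o(t^2).$$
It follows that
$$\varrho=\max\Big\{1,\ B,\ \frac{\|\Pi^\perp f\|}{(1-\eta)t}\Big\}\longrightarrow1\quad\text{in }L^2(\mathbb P).$$

The variable $D_\theta$ is orthogonal to every linear functional of $W$. Hence
$$\mathbb E\,W(\Pi^\perp f)=Kh^{-s}\,{\rm tr}(\Pi^\perp\Lambda A^*)=Kh^s\Big(\int a\lambda+o(1)\Big).$$
The last equality uses (F3) and $|{\rm tr}(\Pi\Lambda A^*)|\le Ch^{2\beta}\,{\rm rank}\,\Pi=o(h^{2s})$.

Let $U=\{g\in\mathcal F_1:\|\Pi^\perp g\|\le(1-\eta)t\}$ and $S=\sup_{g\in U}W(\Pi^\perp g)$. Since $f/\varrho\in U$, we have $W(\Pi^\perp f)\le\varrho S$. Also $(\mathbb ES^2)^{1/2}\le\mathbb ES+t$, and $t=o(Kh^s)$. By Cauchy–Schwarz,
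$$\mathbb ES\ge Kh^s\Big(\int a\lambda-o(1)\Big).\tag{10}$$

*Step 4: localising the coarse part.* Partition $\Pi\mathcal F_1$ into at most $(C/\eta t)^{{\rm rank}\,\Pi}=\exp(o(h^{-r}))$ sets of diameter at most $\eta t$. This partitions $U$ into classes $U_i$. By symmetry and convexity, $\frac12(U_i-U_i)\subset\mathcal F_1$, and its elements have norm at most $t$. Orthogonal projection does not increase Gaussian width, so
$${\rm gw}(\Pi^\perp U_i)\le{\rm gw}(U_i)={\rm gw}\big(\tfrac12(U_i-U_i)\big)\le G(t).$$
By (2), $\mathbb ES\le G(t)+o(K_hh^s)$. Combine this with (10) and let $\eta\downarrow0$. □

### C.3 Matching the constants

Let $\lambda\ge0$ be a symbol that is smooth off $\xi=0$ and homogeneous of degree $-2\beta$. The set $\{\lambda>x\}$ has phase-space measure $\mathfrak Wx^{-\kappa}$, where $\mathfrak W=r^{-1}\int_Z\lambda^\kappa dz$. Put
$$Q=\frac{\pi\kappa}{\sin\pi\kappa}\,q^{-\kappa}\,\mathfrak W.$$
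Euler's beta integral, together with $q=\kappa/(1-\kappa)$, gives
$$\int\frac\lambda{\lambda+q}=Q,\qquad\int\frac{\lambda^2}{(\lambda+q)^2}=\int\frac\lambda{(\lambda+q)^2}=(1-\kappa)Q.\tag{11}$$

*Lower bound.* Let $\lambda$ be the symbol of an admissible $\Lambda_\nu$. Apply Lemma 17 with
$$a=\frac{\chi(|\xi|)}{\sqrt{(1-\kappa)Q}\,(\lambda+q)},$$
where $\chi\in C_c^\infty(0,\infty)$, $0\le\chi\le1$ and $\chi(1)=1$. Letting $\chi\uparrow1$ gives the lower bound $\sqrt{Q/(1-\kappa)}$. By Proposition 9(ii), $\mathfrak W$ can be taken arbitrarily close to $\mathfrak C$.

*Upper bound.* By uniform approximation, the infimum in Definition 2 may be taken over smooth $g$. For such a $g$, put $B=\sup_\theta m_\theta(g)$ and
$$\lambda(x,u\omega)=\frac{B}{\int_Zg^{-q}}\;g(x,\omega)^{-1-q}\,u^{-2\beta}.$$
Then $\int_Z\lambda g\,dz=B$ and $\mathfrak W=r^{-1}B^\kappa(\int_Z g^{-q})^{1-\kappa}$. So $\mathfrak W$ can again be taken arbitrarily close to $\mathfrak C$.

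Let $\tau=\psi(\lambda)$, where $\psi$ is smooth, equal to one near zero and equal to zero near infinity. By scaling in $u$, the function $\widetilde\tau$ is a constant multiple of $(\lambda|_Z)^{-(1-\kappa)}$, and hence of $g$. Therefore
$$\sup_\theta m_\theta(\widetilde\tau)=\int_Z\lambda\widetilde\tau\,dz=\int\tau^2\lambda.$$
Take $\psi$ to be $q/(x+q)$, cut off closer and closer to zero and infinity. By (11) and dominated convergence, the bound in Lemma 16 tends to
$$(1+q)\sqrt{(1-\kappa)Q}=\sqrt{Q/(1-\kappa)}.$$

The two bounds agree. We conclude that
$$\frac{G(t)^2}{t^2}\sim\frac{\pi\kappa}{\sin\pi\kappa}\cdot\frac{\mathfrak C\,h^{-r}}{\kappa^\kappa(1-\kappa)^{1-\kappa}}.$$
By (1), $h^{-r}=(K_h^2/t^2)^\kappa$ and $K_h^2\sim4\kappa\frac{d-r}{r}\log(1/t)$. This proves Theorem 3. □

## D FROM COMPLEXITY TO ENTROPY

*Proof of Theorem 4.* Write $N(u)=N(u,\mathcal F_1)$. For $f\in\mathcal F_1$ we have $\mathcal F_1-f\subset2\mathcal F_1$. Hence the part of $\mathcal F_1$ within distance $2u$ of $f$ has width at most $2G(u)$. By Sudakov's inequality it is covered by $\exp(C_0G(u)^2/u^2)$ balls of radius $u$, with $C_0$ absolute. Therefore
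$$\log N(u)\le\log N(2u)+C_0G(u)^2/u^2.$$
Summing over dyadic scales and using Theorem 3 gives $\log N(u)\lesssim_{r,k}\Xi(u)$.

Conversely, apply (2) to a cover at radius $u$. For $L\ge1$ this gives
$$G(Lu)\le2G(u/2)+Lu\sqrt{2\log N(u)}.$$
By Theorem 3, $G(u/2)/G(Lu)\to(2L)^{-(1-\kappa)}$. For a suitable $L=L(\kappa)$ and all small $u$, the first term on the right is at most $G(Lu)/2$. Then
$$\log N(u)\ge\frac{G(Lu)^2}{8L^2u^2}\gtrsim_{r,k}\Xi(u).$$
Inverting gives the statement for $e_m$. □

*Proof of Proposition 11.* (i) Lemma 16 gives $G(t)\lesssim t^{1-\kappa}\log^{\kappa/2}(1/t)$. It suffices to prove the reverse bound. The preceding proof then applies, with $L$ depending on the data.

Let $x_0\in M$ be farthest from the origin, and put $e=x_0/|x_0|$. The height $e^\top x$ has a unique, nondegenerate maximum on $M$ at $x_0$. Orthogonal projection onto $V=T_{x_0}M\oplus\mathbb Re$ maps a neighbourhood of $x_0$ diffeomorphically onto a piece of hypersurface with definite second fundamental form.

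Consider a small open family of hyperplanes, with normals in $V$ close to $e$, that cut off caps inside this neighbourhood. Complete the projected piece, on the inactive side of these hyperplanes, to a closed smooth hypersurface $M'\subset V$. Extend the projected density from a neighbourhood of the caps to a smooth positive probability density on $M'$. The features in this family have the same inner products on $M$ as on $M'$.

On $M'$ these parameters are good. Indeed, each section has definite second fundamental form in its hyperplane, so no nonzero affine function on that hyperplane vanishes on the section to third order at a point. Lemma 17, for $M'$ and any admissible $\nu$ supported in the family, gives the reverse bound.

(ii) In arclength, $(\ell_\theta)_+$ is uniformly Lipschitz and uniformly semiconvex. Its derivative therefore has uniformly bounded variation, and so does the $k$th derivative of $\phi_\theta$. A bounded set of functions whose $k$th derivatives have uniformly bounded variation has $L^2$ entropy numbers $O(m^{-k-1})$ (Birman & Solomyak, 1967). □

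## E PROOF OF COROLLARY 12

By scaling we may take $R=1$. Define $h$ by (1) with $t=\varepsilon_n$. Then
$$\frac{n\varepsilon_n^2}{\sigma^2}\asymp_{r,k}\Xi(\varepsilon_n)\asymp_{r,k}\mathfrak C\,h^{-r},\qquad\log n\asymp_{r,k}\log(1/h).\tag{12}$$

*Lower bound.* We follow Yang & Barron (1999). The Kullback–Leibler divergence between the samples generated by $f$ and $g$ is $n\|f-g\|^2/(2\sigma^2)$. Compare with the uniform mixture over an $\varepsilon_n$-net. For every prior on $\mathcal F_1$, the mutual information between $f^\star$ and the sample is then at most
$$\log N(\varepsilon_n)+\frac{n\varepsilon_n^2}{2\sigma^2}\lesssim_{r,k}\Xi(\varepsilon_n).$$
By Theorem 4, a maximal $2c\varepsilon_n$-separated set has log-cardinality $\gtrsim_{r,k}c^{-2\kappa}\Xi(\varepsilon_n)$. For $c=c(r,k)$ small enough, Fano's inequality gives the claim.

*Upper bound.* Let $U_u=\{g\in2\mathcal F_1:\|g\|\le u\}$ and
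$$G_n(u)=\mathbb E\sup_{g\in U_u}n^{-1/2}\sum_i\zeta_ig(X_i).$$
By Appendix C.3 we can fix $\tau$ so that both terms in Lemma 16 are at most $C_{r,k}\sqrt{\mathfrak C}$. With $T={\rm Op}_h(\tau)$, Cauchy–Schwarz on the kernel of $I-T$ gives
$$G_n(u)\le u\|I-T\|_{\rm HS}+2\,\mathbb E\sup_\theta\Big|n^{-1/2}\sum_i\zeta_i\,T\phi_\theta(X_i)\Big|.$$

By Lemma 15, the functions $T\phi_\theta$ have $L^2$ norm $\lesssim_{r,k}\sqrt{\mathfrak C}\,h^s$ and supremum norm $O(h^k)$. By (F1) they are uniformly Lipschitz in $\theta$ in the supremum norm. Apply Bernstein's inequality on a $1/n$-net of $\Theta$, which has $O(n^d)$ points. The last expectation is at most
$$C_{r,k}\sqrt{\mathfrak C}\,h^s\sqrt{d\log n}+O(n^{-1/2}\log n).$$
By (12) the second term is $o(h^s)$. Since $d\le(r+1)(d-r)$, we obtain for $u\ge\varepsilon_n$
$$G_n(u)\lesssim_{r,k}\sqrt{\mathfrak C}\,h^{-r/2}\,u\asymp_{r,k}\frac{u\sqrt n\,\varepsilon_n}{\sigma}.\tag{13}$$

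Let $u=L\varepsilon_n$, and let $P_n$ be the empirical measure. Suppose $\|\widehat f-f^\star\|\ge u$. By convexity of the empirical loss, the positive multiple $g\in U_u$ of $\widehat f-f^\star$ with $\|g\|=u$ satisfies $P_ng^2\le\frac{2\sigma}n\sum_i\zeta_ig(X_i)$. Hence
$$u^2\le\sup_{U_u}(P_X-P_n)g^2+\frac{2\sigma}n\sup_{U_u}\sum_i\zeta_ig(X_i).$$

The class $\mathcal F_1$ is uniformly Lipschitz, so $\sup_{U_u}\|g\|_\infty\to0$ as $n\to\infty$, and it is eventually at most $\sigma$. By symmetrisation, contraction and the comparison of Rademacher with Gaussian averages, the right side has expectation at most an absolute constant times $\sigma G_n(u)/\sqrt n$. By (13) this is $\lesssim_{r,k}u\,\varepsilon_n$. Markov's inequality bounds the probability by $C_{r,k}/L$, uniformly in $f^\star$. □
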